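\documentclass[onecolumn]{article}
\usepackage{amsmath,amsthm,amssymb,geometry,hyperref}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\newcommand{\wx}{\widehat{x}}
\newcommand{\ox}{\overline{x}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\title{Linear convergence of splitting algorithms for total variation
denoising of noisy data, and its breakdown in dimension three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For total variation denoising, the available guarantees for first-order
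methods are either sublinear or deteriorate polynomially with the number
$N$ of pixels. We prove that the Gaussian noise in the data removes this
obstruction. For every one-dimensional signal, every piecewise constant
image with regular contours, and every value of the regularization
parameter, Douglas-Rachford and Peaceman-Rachford splitting gain one digit
in $O(\log N)$ iterations with high probability. No smoothing or restart
is used. A root mean square error $\epsilon$ is reached in
$O(\log^2(1/\epsilon))$ iterations independently of $N$, whereas the
worst-case order is $1/\epsilon$. For forward-backward splitting the
corresponding orders are exactly $\log^2N$ and $\log^3(1/\epsilon)$. The
exact minimizer can be computed in $O(N)$ expected operations. In
dimension three or more, these results hold for small regularization
parameters, while for large ones every local algorithm needs a number of
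iterations polynomial in $1/\epsilon$. The proofs bound the conditioning
of the problem by the size of the plateaus of its solution, which is
governed by the phase of the random field Ising model.
\end{abstract}

\textbf{Keywords:} Proximal algorithms, convergence rates, total
variation, quadratic growth, local algorithms, random field Ising model.

\section{Introduction}

A standard way of recovering a piecewise constant signal or image from
noisy data $z\in\RR^N$ is to solve
\begin{equation}
\label{e:tv}
\underset{x\in\RR^N}{\text{minimize}}\;\;
\frac12\|x-z\|^2+\chi\|Dx\|_1,
\end{equation}
where $D$ computes the differences between neighboring pixels and
$\chi>0$. This problem is also a usual benchmark for forward-backward
(FBS), Douglas-Rachford (DRS), and Peaceman-Rachford (PRS) splitting.

Brice\~no-Arias and Pustelnik \cite{BP} rank these algorithms by their
linear rates. In \cite[Section~5.1]{BP} they split the differences in
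\eqref{e:tv} into odd and even ones, and find that the fully proximal
schemes are the fastest. Their theory needs smoothness, so they replace
the $\ell_1$ norm by a Huber loss of parameter $\mu$. The resulting
guarantee is of order $\sqrt{\chi/\mu}$ iterations per digit, and it
disappears as $\mu\to0$. This leaves open which algorithm is efficient,
and at which rate, for \eqref{e:tv} itself.

For arbitrary data, the error of a local method after $k$ iterations can
be of order $1/k$. The data of a denoising problem, however, contain
noise. We show that the noise breaks the solution into small plateaus,
and that small plateaus play the role of smoothness.

\vspace{.3cm}
\noindent\textbf{Contributions} --
Our main result (Theorem~\ref{t:main}) gives global linear rates for
\eqref{e:tv} which depend only logarithmically on $N$, and
superpolynomial rates which do not depend on $N$. It holds for every
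ratio between $\chi$ and the noise level, for all signals and for
piecewise constant images with regular contours.

A second contribution consists of lower bounds. The rates of FBS are
sharp, and DRS and PRS are nearly optimal among all local algorithms
(Theorem~\ref{t:lower}). In dimension at least three and for large
$\chi$, no local algorithm has a superpolynomial rate
(Theorem~\ref{t:3d}). Table~\ref{tab} collects these results.

A third contribution is a general tool. The accelerated rate of DRS for a
strongly convex plus a smooth function persists when smoothness is
replaced by quadratic growth of the dual function
(Proposition~\ref{p:drs}). The dual solution need not be unique.

\vspace{.3cm}
\noindent\textbf{Outline} --
Section~\ref{s:prelim} presents the problem, the algorithms, and the
results taken from the literature. Section~\ref{s:det} contains the
deterministic rates, and Section~\ref{s:noise} applies them to noisy
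data. The longer proofs are in the appendices.

\section{Preliminaries, problem, and state-of-the-art}
\label{s:prelim}

Let $\Omega=\{1,\dots,n\}^d$, with $n\ge3$, be endowed with its nearest
neighbor edges, and set $N=n^d$. Its \emph{frame} is the set of pixels
with fewer than $2d$ neighbors. We write
$\Lambda_r(i)=\{j\in\Omega\mid |j-i|_\infty\le r\}$. For an edge $e$
oriented from $i$ to $j$ in the increasing direction,
$(Dx)_e=x(j)-x(i)$, so that $\|D\|^2\le4d$. An edge is \emph{odd} or
\emph{even} according to the parity of the smaller value of the
coordinate that changes along it. The corresponding blocks of $D$ are
$D_1$ and $D_2$. Each class of edges forms disjoint cubes of at most
$2^d$ pixels. This is the splitting of \cite{BP} for $d=1$ and that of
\cite{CP} for $d=2$.

\subsection{Problem and algorithms}

\begin{problem}
\label{prob}
Let $\chi>0$, $\sigma>0$, and $\ox\in\RR^\Omega$. Set
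$z=\ox+\varepsilon$, where
$\varepsilon\sim\mathcal N(0,\sigma^2\mathrm{Id})$. Find the solution
$\wx$ to \eqref{e:tv}.
\end{problem}

The dual problem is to minimize $\Phi(p)=\frac12\|z-D^\top p\|^2$ over
the box $\|p\|_\infty\le\chi$. We denote its solution set by $P$ and its
value by $\widehat\Phi$. Every $\widehat p\in P$ satisfies
$\wx=z-D^\top\widehat p$, and
$\widehat p_e=\chi\operatorname{sign}(D\wx)_e$ whenever $(D\wx)_e\ne0$.

\vspace{.2cm}
\noindent\textbf{Forward-backward splitting (FBS)} --
With $p_0=0$ and $\Pi$ the projection onto the box,
\[
x_k=z-D^\top p_k,\qquad p_{k+1}=\Pi\Big(p_k+\frac1{4d}Dx_k\Big).
\]

\noindent\textbf{Douglas-Rachford and Peaceman-Rachford splitting (DRS,
PRS)} -- For a step-size $\tau>0$,
\begin{equation}
\label{e:drs}
x_k=\prox_{\tau f}y_k,\qquad x_k'=\prox_{\tau g}(2x_k-y_k),\qquad
y_{k+1}=y_k+\lambda(x_k'-x_k),
\end{equation}
where $\lambda=1$ for DRS and $\lambda=2$ for PRS. For
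Problem~\ref{prob} we take $y_0=z$, $\tau\in\left]0,1\right]$, and
\begin{equation}
\label{e:split}
f=\frac{1-\theta}2\|\cdot-z\|^2+\chi\|D_2\cdot\|_1,\qquad
g=\frac\theta2\|\cdot-z\|^2+\chi\|D_1\cdot\|_1,
\end{equation}
with $\theta=0$ for DRS, as in \cite{BP}, and $\theta=1/2$ for PRS. Both
proximity operators act separately on small cubes, so an iteration costs
$O(N)$ operations.

\vspace{.2cm}
\noindent\textbf{Local algorithms} --
An algorithm has \emph{range} $r$ if its output at each pixel $i$ is a
measurable function of $z|_{\Lambda_r(i)}$ and of an independent random
seed. This function is otherwise arbitrary. The iterate $x_k$ of each
method above has range at most $2k+1$.

\subsection{Level sets and the random field Ising model}

The following facts are classical \cite{Cha,CD,Hoc}.

\begin{proposition}
\label{p:level}
On any finite graph, the solution map $z\mapsto\wx$ of \eqref{e:tv}
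preserves the pointwise order and commutes with the addition of
constants. For every $t\in\RR$, the configuration equal to $+1$ on
$\{\wx>t\}$ and to $-1$ elsewhere is a ground state, that is, it
minimizes
\[
s\mapsto-\chi\sum_{\{i,j\}\text{ \rm edge}}s(i)s(j)-\sum_i(z(i)-t)s(i)
\]
over the configurations with values in $\{-1,+1\}$.
\end{proposition}

For $Q\subset\Omega$, let $o_Q(i)$ be the number of edges from $i\in Q$
to $\Omega\setminus Q$. Let $x_Q^\pm$ solve \eqref{e:tv} on the graph
induced by $Q$, with data $z\pm\chi o_Q$. Its level sets give the ground
states $s^\pm$ on $Q$ with boundary spins $\pm1$. For an interval $I$,
set
\[
\CC_Q(I)=\{i\in Q\mid [x_Q^-(i),x_Q^+(i)]\cap I\ne\varnothing\},
\qquad \CC_Q(t)=\CC_Q(\{t\}).
\]
This set depends only on $z|_Q$. We use four properties.
\begin{enumerate}
\item[(P1)] If $Q\subset Q'$, then
$x_Q^-\le x_{Q'}^-\le\wx\le x_{Q'}^+\le x_Q^+$ on $Q$, and therefore
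$\CC_{Q'}(I)\cap Q\subset\CC_Q(I)$. Indeed, freezing the dual variables
on the edges that leave $Q$ shows that $x^\pm_{Q'}|_Q$ solves the problem
on $Q$ with data between $z-\chi o_Q$ and $z+\chi o_Q$. Moreover,
$x_\Omega^\pm=\wx$.
\item[(P2)] $|x_Q^\pm-z|\le2d\chi$ on $Q$, by the dual representation.
\item[(P3)] $x_Q^\pm(i)$ has a density bounded by $|Q|^{1/2}/\sigma$.
Indeed, it is the mean of $\varepsilon$ on $Q$ plus a function of the
centered noise, which is independent of this mean.
\item[(P4)] For fixed $t$, almost surely, $\CC_Q(t)=\{s^+\ne s^-\}$ and
each connected component of this set contains a pixel with $o_Q>0$.
Indeed, almost surely the ground state is unique on every subset and for
all boundary spins. On a component without such a pixel, $s^+$ and $s^-$
would be distinct ground states with the same boundary spins.
\end{enumerate}

The same definitions apply to finite subsets of $\ZZ^d$. When the $z(i)$,
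$i\in\ZZ^d$, are independent with law $\mathcal N(h,\sigma^2)$, set
$m_h(r)=\PP(0\in\CC_{\Lambda_r(0)}(0))$. By (P4), this is the probability
that the two ground states differ at the center of the box. We rely on
the following two deep results.

\begin{proposition}
\label{p:rfim}
\begin{enumerate}
\item\label{p:rfim2} {\rm(\cite[Theorem~1.1]{AHP}; see also \cite{DX}.)}
Let $d=2$. For all $\chi>0$, $\sigma>0$, and $h\in\RR$, there exist
$C,c>0$ such that $m_h(r)\le Ce^{-cr}$ for every $r$.
\item\label{p:rfim3} {\rm(\cite[Theorem~1.1]{DZ}; see also \cite{Imb}.)}
Let $d\ge3$. There exists $C_d$ such that, if $\chi\ge C_d\sigma$, then
$m_0(r)\ge0.9$ for every $r$.
\end{enumerate}
\end{proposition}

\subsection{State-of-the-art on convergence of algorithms}

Accelerated dual methods solve \eqref{e:tv} with root mean square error
$O(\chi/k)$ \cite{BT,CP}. This is optimal for arbitrary data. For
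instance, if $d=1$ and $z=(\pm\chi,0,\dots,0)$, then
$\wx\equiv\pm\chi/n$, and an algorithm of range $n/4$ does not see the
sign at most pixels. Polyhedrality yields global linear rates, but with a
number of iterations per digit that is polynomial in $N$ \cite{NJJ,ENV}.
The local rates in \cite{LFP} apply after the active set is identified,
and they depend on the unknown solution. The global rates in
\cite{Gis,BP,BR} require a smooth term. Under quadratic growth or
sharpness, accelerated rates are usually obtained by restarting
\cite{NNG,AHLL}. For $d=1$ there are exact sequential methods with linear
cost, see \cite{KPR}.

The use of correlation decay to design local algorithms is well
established \cite{GGW}. For the random field Ising model, it controls the
Glauber dynamics \cite{EEGP}, and a slowdown of maximum flow algorithms
at the phase transition is observed numerically in \cite{Mid}. We are not
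aware of an earlier superpolynomial rate for \eqref{e:tv} that is uniform
in $N$.

\section{Nonsmooth convex optimization}
\label{s:det}

\subsection{Linear rates under dual growth}

\begin{proposition}
\label{p:drs}
Let $f$ and $g$ be proper lower semicontinuous convex functions on a real
Hilbert space. Suppose that $f$ is $\rho$-strongly convex, that $\wx$
minimizes $f+g$, and that
$V=\partial g(\wx)\cap(-\partial f(\wx))\ne\varnothing$. Set
$\Psi(v)=f^*(-v)+g^*(v)$ and suppose that
\begin{equation}
\label{e:qg}
(\forall v)\quad \dist(v,V)^2\le\kappa\,(\Psi(v)-\min\Psi).
\end{equation}
In \eqref{e:drs}, let $\tau\in\left]0,1/\rho\right]$, and let either
$\lambda=1$, or $\lambda=2$ and $g$ be $\rho$-strongly convex. Set
$Y=\wx-\tau V$ and $T=(\tau\rho)^{-1}+\tau\kappa$. Then, for an absolute
constant $c>0$, every $y_0$, and every $k$,
\[
\|x_k-\wx\|\le\dist(y_k,Y)\le2e^{-ck/T}\dist(y_0,Y).
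\]
\end{proposition}

The proof is in Appendix~\ref{a:drs}. If $\nabla g$ is
$\beta^{-1}$-Lipschitz, then \eqref{e:qg} holds with $\kappa=2/\beta$. We
then recover the order of the rate
$(\beta+\tau^2\rho)/(\beta+\tau\beta\rho+\tau^2\rho)$ in
\cite[Theorem~5.6]{Gis} and \cite[Proposition~5]{BP}.

\subsection{Plateaus and conditioning}

For $\eta>0$, an \emph{$\eta$-plateau} is a connected set of pixels on
which $\max\wx-\min\wx\le2\eta$. The next lemma uses a path
decomposition, as does the global bound in \cite{ENV}. Its new feature is
that long paths are paid for by the jumps of $\wx$.

\begin{lemma}
\label{l:growth}
Consider \eqref{e:tv} on the graph induced by a subset of $\Omega$.
Suppose that every $\eta$-plateau has at most $\ell$ pixels, and set
$\kappa_0=4d\ell^2+8\chi\ell/\eta$. Then the following hold:
\begin{enumerate}
\item\label{l:g1} $\dist(p,P)^2\le\kappa_0(\Phi(p)-\widehat\Phi)$
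whenever $\|p\|_\infty\le\chi$.
\item\label{l:g2} The functions in \eqref{e:split} satisfy \eqref{e:qg}
with $\kappa=1+8d\kappa_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{l:g1}: Fix $\widehat p\in P$ and set $\delta=p-\widehat p$. The
optimality conditions give
\[
\Phi(p)-\widehat\Phi=\tfrac12\|D^\top\delta\|^2+J,
\qquad J=\sum_e|(D\wx)_e|\,|\delta_e|.
\]
By flow decomposition \cite[Theorem~3.5]{AMO}, $\delta$ is a sum of flows
along cycles and simple paths. All of them have the sign of $\delta$ on
each of their edges, and the paths starting at $i$ have total mass at
most $|(D^\top\delta)(i)|$. Adding the cycles to $\widehat p$ gives a
point of $P$, since the result lies coordinatewise between $\widehat p$
and $p$ and has the same image under $D^\top$ as $\widehat p$. Hence
$\dist(p,P)\le\|\delta'+\delta''\|$, where $\delta'$ collects the paths
along which $\wx$ has total variation at most $\eta$, and $\delta''$
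collects the other paths.

Let $S(i)$ be the component of $i$ in $\{|\wx-\wx(i)|\le\eta\}$, which is
an $\eta$-plateau. A path of the first kind lies in $S(j)$ for each of
its pixels $j$. Thus such paths reach a given edge from at most $\ell$
starting pixels, and they reach at most $d\ell$ edges from a given
starting pixel. The Cauchy-Schwarz inequality gives
$\|\delta'\|^2\le d\ell^2\|D^\top\delta\|^2$.

Along any $\ell$ consecutive edges of a simple path, $\wx$ varies by more
than $2\eta$. A path with variation $\nu>\eta$ therefore has at most
$\ell(1+\nu/(2\eta))\le2\ell\nu/\eta$ edges. Summing over the paths,
$\|\delta''\|_1\le2\ell J/\eta$. Since $\|\delta''\|_\infty\le2\chi$, we
get $\|\delta''\|^2\le4\chi\ell J/\eta$, and the claim follows.

\ref{l:g2}: Write $p=(p^1,p^2)$ and
$Lp=(1-\theta)D_1^\top p^1-\theta D_2^\top p^2$, so that $\|L\|^2\le4d$.
Computing $f^*$ and $g^*$ as infimal convolutions gives
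\[
\Psi(v)+\frac12\|z\|^2=\min_{\|p\|_\infty\le\chi}
\Big(\Phi(p)+\frac{\|v-Lp\|^2}{2\theta(1-\theta)}\Big),
\]
where for $\theta=0$ the last term stands for the constraint $v=Lp$.
Hence $V=LP$. If $G=\Psi(v)-\min\Psi$ is finite, a minimizing $p$
satisfies $\Phi(p)-\widehat\Phi\le G$ and $\|v-Lp\|^2\le G/2$. Therefore
$\dist(v,V)^2\le G+8d\kappa_0G$.
\end{proof}

Together with Proposition~\ref{p:drs}, the lemma gives a linear rate from
every starting point. Because the algorithms are local, only nearby
plateaus affect the error at a given pixel.

\begin{proposition}
\label{p:pixel}
Let $i\in\Omega$ and $k\ge1$. Suppose that the $\eta$-plateaus contained
in $\Lambda_{2k+2}(i)$ have at most $\ell$ pixels. Set $T=\ell^2$ for
FBS, and $T=\tau^{-1}+\tau\ell^2$ for DRS and PRS. Then
\[
|x_k(i)-\wx(i)|\le C\chi k^{d/2}e^{-ck/T},
\]
where $C,c>0$ depend only on $d$ and $\chi/\eta$.
\end{proposition}

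\begin{proof}
Set $Q=\Lambda_{2k+2}(i)$ and fix $\widehat p\in P$. Subtract from $z|_Q$
the contribution to $D^\top\widehat p$ of the edges leaving $Q$. The
problem on $Q$ with these data has solution $\wx|_Q$. The data are
unchanged on $\Lambda_{2k+1}(i)$, so running the algorithm on $Q$
produces the same value $x_k(i)$. On $Q$, the initial distances
$\dist(y_0,Y)$ and $\dist(p_0,P)$ are at most $4d\chi|Q|^{1/2}$. For DRS
and PRS, apply Proposition~\ref{p:drs} and
Lemma~\ref{l:growth}\eqref{l:g2}. For FBS, combine
Lemma~\ref{l:growth}\eqref{l:g1} with
$\|x_k-\wx\|\le2\sqrt d\dist(p_k,P)$ and the standard projected gradient
inequality
\[
\dist(p_{k+1},P)^2+\frac1{2d}(\Phi(p_{k+1})-\widehat\Phi)
\le\dist(p_k,P)^2.\qedhere
\]
\end{proof}

\section{Denoising of noisy data}
\label{s:noise}

An image $\ox$ is an \emph{$M$-cartoon} if every box $\Lambda_r(i)$,
$r\ge1$, contains at most $Mr$ pixels having a neighbor with a different
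value of $\ox$. For example, take a function on the unit square which is
locally constant off finitely many segments and circular arcs. Its
samples are $M$-cartoons with $M$ independent of $n$, whatever the gray
levels. We consider two hypotheses.
\begin{enumerate}
\item[(H1)] $(2d-1)\,\PP(|\varepsilon(i)|\le2d\chi)<1$, and $\ox$ is
arbitrary.
\item[(H2)] $d=2$, $\ox$ is an $M$-cartoon, and $\chi$ and $\sigma$ are
arbitrary.
\end{enumerate}
Hypothesis (H1) \emph{always holds when $d=1$}, and it holds in any
dimension when $\chi/\sigma$ is small. From now on, $C$ and $c$ denote
positive constants that depend only on $d$, $\chi/\sigma$, and, under
(H2), $M$.

\subsection{Linear convergence rates}

\begin{proposition}
\label{p:plateau}
In Problem~\ref{prob}, assume {\rm(H1)} or {\rm(H2)}. Then there exist
$\eta=c\chi$ and random variables $(\ell(i))_{i\in\Omega}$ such that the
following hold for every $i$:
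\begin{enumerate}
\item $\PP(\ell(i)\ge m)\le Ce^{-cm}$ for every $m\ge1$.
\item Every $\eta$-plateau containing $i$ has at most $\ell(i)$ pixels.
\item Almost surely,
$x^-_{\Lambda_r(i)}(i)=\wx(i)=x^+_{\Lambda_r(i)}(i)$ for every
$r\ge\ell(i)$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{a:plateau}. We can now state the main
result.

\begin{theorem}
\label{t:main}
In Problem~\ref{prob}, assume {\rm(H1)} or {\rm(H2)}. Then the following
hold:
\begin{enumerate}
\item\label{t:1} With probability at least $1-1/N$, for every $k\ge1$,
\[
\|x_k-\wx\|_\infty\le C\chi k^{d/2}\cdot
\begin{cases}
\exp(-ck/\log N)&\text{for DRS and PRS with }\tau=1/\log N,\\
\exp(-ck/\log^2N)&\text{for FBS.}
\end{cases}
\]
\item\label{t:2} For every $i\in\Omega$ and $k\ge1$,
\[
\EE|x_k(i)-\wx(i)|^2\le C\chi^2\cdot
\begin{cases}
\exp(-ck^{1/2})&\text{for DRS and PRS with constant step }\tau=k^{-1/2},\\
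\exp(-ck^{1/3})&\text{for FBS.}
\end{cases}
\]
\item\label{t:3} For every $r$, some algorithm of range $r$ has mean
square error at most $C\chi^2e^{-cr}$ at each pixel. Moreover, $\wx$ can
be computed exactly in at most $CN$ expected arithmetic operations.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{t:1}: By Proposition~\ref{p:plateau} and a union bound,
$\max_i\ell(i)\le C\log N$ with probability at least $1-1/N$. Apply
Proposition~\ref{p:pixel}.

\ref{t:2}: Set $m=k^{1/2}$ for DRS and PRS, and $m=k^{1/3}$ for FBS.
Outside an event of probability at most $Ck^de^{-cm}$, we have
$\ell(j)\le m$ on $\Lambda_{2k+2}(i)$, and Proposition~\ref{p:pixel}
applies with $k/T\ge m/2$. On that event, the same proposition bounds the
error by $C\chi k^{d/2}$. The powers of $k$ are absorbed by decreasing
$c$.

\ref{t:3}: Output $x^+_{\Lambda_r(i)}(i)$. By (P2) the error is at most
$4d\chi$, and it vanishes if $r\ge\ell(i)$. For the exact method, compute
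$x^\pm_{\Lambda_r(i)}(i)$ for $r=1,2,\dots$ until the two values agree.
By (P1) they then equal $\wx(i)$. Parametric maximum flow solves each
subproblem in a number of operations polynomial in $r$ \cite{Hoc,CD}.
Since $\ell(i)$ has exponential tails, the expected cost per pixel is
bounded.
\end{proof}

\begin{remark}
\begin{enumerate}
\item The step-sizes use no information on $\chi$, $\sigma$, or $\ox$.
\item The proof uses the cartoon condition only on boxes of one radius
$r_0=r_0(M,\chi/\sigma)$. It therefore also covers every image which is
constant on the cells of a square grid whose side is a large enough
constant, with arbitrary values on the cells.
\item The constants are not explicit. For $d=2$ they should be expected
to grow quickly with $\chi/\sigma$, as the correlation length does
\cite{DW}. We do not know whether the cartoon condition can be removed
from {\rm(H2)}. Isotropic total variation is not covered.
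\end{enumerate}
\end{remark}

\begin{remark}[Huber loss]
For $d=1$, the bounds for DRS and PRS in Theorem~\ref{t:main} hold for
the Huber problem of \cite{BP}, uniformly in $\mu$. The dual function
becomes $\Phi+\frac\mu{2\chi}\|\cdot\|^2$, and its gap at a feasible
point $\widehat p+\delta$ is
\[
\tfrac12\|D^\top\delta\|^2+\tfrac\mu{2\chi}\|\delta\|^2
+\sum_e(|(D\wx)_e|-\mu)_+|\delta_e|
\ge\tfrac12\|D^\top\delta\|^2+\tfrac1{2\chi}\sum_e|(D\wx)_e|\delta_e^2 .
\]
Take $\eta=\chi$ and cut the edges into blocks of length $\ell$. Each
complete block has an edge with $|(D\wx)_e|\ge2\chi/\ell$, and $\delta$
vanishes beyond the last block. The increments of $\delta$ are, up to
sign, the entries of $D^\top\delta$. Hence $\|\delta\|^2$ is at most
$4\ell^2$ times the gap, which replaces Lemma~\ref{l:growth}\eqref{l:g1}.
Finally, $|\wx-z|\le2\chi$, so a plateau is a run on which $z$ oscillates
by at most $6\chi$. The length of such a run has exponential tails.
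\end{remark}

\subsection{Comparison of algorithms}

The next result shows that the advantage of the proximal schemes over FBS
is not an artifact of the upper bounds.

\begin{theorem}
\label{t:lower}
In Problem~\ref{prob}, let $\ox=0$ and let $d$, $\chi$, and $\sigma$ be
arbitrary. Then the following hold:
\begin{enumerate}
\item\label{t:l1} For FBS,
$N^{-1}\EE\|x_k-\wx\|^2\ge c\chi^2\exp(-Ck^{1/3})$ if $k\ge1$ and
$n\ge k^{1/3}+3$. With probability tending to $1$ as $n\to\infty$,
\[
(\forall k\ge1)\quad
\|x_k-\wx\|_\infty\ge\frac{c\chi}{\log N}\exp(-Ck/\log^2N).
\]
\item\label{t:l2} The output $x$ of any algorithm of range
$r\in[1,n-2]$ satisfies $N^{-1}\EE\|x-\wx\|^2\ge c\chi^2e^{-Cr}$. If
$r\le c\log N$, then $\|x-\wx\|_\infty\ge c\chi/\log N$ with probability
tending to $1$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{a:lower}. Thus a uniform error
$\chi/\log^2N$ requires range $\Omega(\log N)$. Under (H1) or (H2), DRS
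and PRS reach it in $O(\log N\log\log N)$ iterations, which is optimal up
to the factor $\log\log N$. We do not prove that the exponent $1/2$ in
Theorem~\ref{t:main}\eqref{t:2} is sharp. The comparison concerns FBS
without inertia, since Lemma~\ref{l:growth} also yields accelerated rates
for restarted inertial methods \cite{NNG}.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|}
\hline
Data & Algorithm & Iterations or range\\
\hline\hline
Worst case, no noise & best local algorithm & $\Theta(1/\epsilon)$\\
\hline
& FBS & $\Theta(\log^3(1/\epsilon))$\\
Noisy, (H1) or (H2) & DRS, PRS & $O(\log^2(1/\epsilon))$\\
& best local algorithm & $\Theta(\log(1/\epsilon))$\\
\hline
Noisy, $d\ge3$, $\chi\ge C_d\sigma$ & every local algorithm &
$\Omega(\epsilon^{-2/d})$\\
\hline
\end{tabular}
\caption{Cost of a root mean square error $\epsilon\chi$, uniformly in
$N$ and in the admissible $\ox$. The first row is known. \label{tab}}
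\end{table}

\subsection{Dimension three and higher}

For $d\ge3$, Theorem~\ref{t:main} applies when $\chi/\sigma$ is small.
Some restriction of this kind is necessary.

\begin{theorem}
\label{t:3d}
Let $d\ge3$ and $\chi\ge C_d\sigma$. For every algorithm of range
$r\ge1$ and every $n\ge Cr^{d/2}$, there is a constant image $\ox$ for
which the output $x$ satisfies
\[
N^{-1}\EE\|x-\wx\|^2\ge c\sigma^2r^{-d}.
\]
For FBS, DRS, and PRS, this holds for every constant image, with
$r=2k+1$.
\end{theorem}

\begin{proof}
Set $L=\lfloor n/8\rfloor$ and $a=\sigma(2r+1)^{-d/2}$. First work in
$\ZZ^d$ with a constant image. A solution to \eqref{e:tv} has the same
sum as its data. Hence the average of $x_Q^+-x_Q^-$ over
$Q=\Lambda_L(0)$ is $4d\chi/(2L+1)$. Since $Q\subset\Lambda_{2L}(j)$ for
$j\in Q$, (P1) and translation invariance give
\[
\EE\big(x^+_{\Lambda_{2L}(i)}(i)-x^-_{\Lambda_{2L}(i)}(i)\big)
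\le\frac{4d\chi}{2L+1}\le\frac a{40}
\]
when $n\ge Cr^{d/2}$. This applies to the pixels $i\in\Omega$ at distance
more than $2L$ from the frame, of which there are at least $cN$. The
interval between the two values contains $\wx(i)$. By
Proposition~\ref{p:rfim}\eqref{p:rfim3}, it contains $\ox(i)$ with
probability at least $0.9$. By Markov's inequality,
\begin{equation}
\label{e:super}
\PP(|\wx(i)-\ox(i)|>a/4)\le0.2.
\end{equation}
Let $\PP_0$ and $\PP_a$ correspond to $\ox\equiv0$ and $\ox\equiv a$. The
total variation distance between the two laws of $z|_{\Lambda_r(i)}$ is
at most that between $\mathcal N(0,1)$ and $\mathcal N(1,1)$, which is
less than $0.4$. Hence
$\PP_0(|x(i)|\ge a/2)+\PP_a(|x(i)-a|\ge a/2)\ge0.6$. With
\eqref{e:super}, this gives
\[
\PP_0(|x(i)-\wx(i)|\ge a/4)+\PP_a(|x(i)-\wx(i)|\ge a/4)\ge0.2.
\]
Summing over $i$ proves the bound for one of the two images. The three
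splitting methods commute with the addition of constants, which gives the
last assertion.
\end{proof}

\appendix

\section{Proof of Proposition~\ref{p:drs}}
\label{a:drs}

The points of $Y$ are fixed by the nonexpansive map
$y_k\mapsto y_{k+1}$, and $\prox_{\tau f}$ sends them to $\wx$. Hence
$\dist(y_k,Y)$ is nonincreasing and bounds $\|x_k-\wx\|$. Set
$R=\dist(y_0,Y)$, $K=\lceil144^2T\rceil$, and
$\epsilon=\sqrt{T/K}\le1/144$. It suffices to prove that
$\dist(y_K,Y)^2\le\frac34R^2$.

\smallskip\noindent\emph{Normalization.}
Let $\wx-\tau\widehat v$ be the projection of $y_0$ onto $Y$. Replace $f$
and $g$ by
\[
\tau\big(f(\wx+\cdot)-f(\wx)+\scal{\widehat v}{\cdot}\big)
\quad\text{and}\quad
\tau\big(g(\wx+\cdot)-g(\wx)-\scal{\widehat v}{\cdot}\big).
\]
This translates the iterates and changes $(\tau,\rho,\kappa)$ into
$(1,\tau\rho,\tau\kappa)$. We may thus assume that $\tau=1$, $\rho\le1$,
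$T=\rho^{-1}+\kappa$, $Y=-V$, $\|y_0\|=R$, and that $f,g,f^*,g^*$ are
nonnegative and vanish at $0$.

\smallskip\noindent\emph{Dissipation.}
Set $u_k=y_k-x_k\in\partial f(x_k)$,
$v_k=2x_k-y_k-x_k'\in\partial g(x_k')$, and
$\Delta_k=x_k'-x_k=-(u_k+v_k)$. For all $j$ and $k$,
\begin{equation}
\label{e:cross}
-\scal{u_j}{\Delta_k}-\scal{\Delta_j}{x_k'}
=\scal{u_j}{x_k}+\scal{v_j}{x_k'}
\le f^*(u_j)+g^*(v_j)+f(x_k)+g(x_k').
\end{equation}
Equality holds for $j=k$, and we call the common value $a_k$. Since
$a_k=-\scal{y_k}{\Delta_k}-\|\Delta_k\|^2$,
\[
\|y_{k+1}\|^2=\|y_k\|^2-2\lambda a_k-\lambda(2-\lambda)\|\Delta_k\|^2.
\]
Set $\Theta=R^2-\|y_K\|^2$. Below, sums run over $0\le k<K$, and a bar
denotes the average over this range. We have
$\sum a_k\le\Theta/(2\lambda)$ and $a_k\ge\rho\|x_k\|^2$, so
$\sum\|x_k\|^2\le R^2/(2\rho)$. We also have
$\sum\|x_k'\|^2\le2R^2/\rho$. For $\lambda=2$ this follows from
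$a_k\ge\rho\|x_k'\|^2$. For $\lambda=1$ it follows from
$x_k'=x_k+\Delta_k$ and $\rho\sum(\|x_k\|^2+\|\Delta_k\|^2)\le R^2$.
Therefore
\begin{equation}
\label{e:avg}
\frac1K\sum\|x_k\|\le\epsilon R,\qquad
\frac1K\sum\|x_k'\|\le2\epsilon R.
\end{equation}

\smallskip\noindent\emph{The average is close to $Y$.}
The function $f^*$ is nonnegative and has a $\rho^{-1}$-Lipschitz
gradient, so $f^*(u+w)\le2f^*(u)+\|w\|^2/\rho$ for all $u$ and $w$.
Moreover, $\|\bar u+\bar v\|=\|y_0-y_K\|/(\lambda K)\le2R/K$. By
convexity,
\[
\Psi(\bar v)\le2f^*(\bar u)+g^*(\bar v)+\frac{4R^2}{\rho K^2}
\le\frac2K\sum a_k+\frac{4R^2}K\le\frac{5R^2}K.
\]
Thus \eqref{e:qg} gives $\dist(\bar v,V)\le3\epsilon R$. Since
$\bar y=K^{-1}\sum x_k+(\bar u+\bar v)-\bar v$, we obtain
$\dist(\bar y,Y)\le6\epsilon R$.

\smallskip\noindent\emph{The last iterate is close to the average.}
Sum \eqref{e:cross} over $0\le j\le k<K$ and multiply by $\lambda$. The
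sums of the $\Delta_k$ telescope, and we get
\[
\sum_j\scal{y_j-x_j}{y_j-y_K}-\sum_k\scal{y_{k+1}-y_0}{x_k'}
\le\lambda K\sum a_k\le\frac{K\Theta}2.
\]
We have $\|y_K\|\le\|y_j\|\le R$, and hence
$2\scal{y_j}{y_j-y_K}\ge\|y_j-y_K\|^2$. Using \eqref{e:avg},
\[
\|\bar y-y_K\|^2\le\frac1K\sum_j\|y_j-y_K\|^2\le\Theta+12\epsilon R^2.
\]
Since $\|\bar y-y_K\|\le2R$, it follows that
$\dist(y_K,Y)^2\le\Theta+72\epsilon R^2$. On the other hand,
$\dist(y_K,Y)^2\le\|y_K\|^2=R^2-\Theta$. Averaging the two bounds gives
$\dist(y_K,Y)^2\le(\frac12+36\epsilon)R^2\le\frac34R^2$. \qed

\section{Proof of Proposition~\ref{p:plateau}}
\label{a:plateau}

For an integer $L\ge0$ and an interval $I$, set
\[
\BB_L(I)=\{j\mid j\in\CC_{\Lambda_L(j)}(I)\},\qquad
m(L)=\sup_{j\in\Omega,\,t\in\RR}\PP(j\in\CC_{\Lambda_L(j)}(t)).
\]
We start with a standard coarse-graining estimate, valid on $\Omega$ and
on $\ZZ^d$. Set $\epsilon_d=(4ed^2)^{-2^d}$.

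\begin{lemma}
\label{l:peierls}
Set $b=2L+1$ and suppose that $b^d\,\PP(j\in\BB_L(I))\le\epsilon_d$ for
every $j$. Then, for every integer $q\ge1$, the component of a given
pixel in $\BB_L(I)$ has at least $qb^d$ elements with probability at most
$e^{-q}$.
\end{lemma}

\begin{proof}
Tile the grid with cubes of side $b$, and call a cube bad if it meets
$\BB_L(I)$. A cube is bad with probability at most $\epsilon_d$. Cubes in
the same one of the $2^d$ parity classes depend on disjoint sets of data.
A component of the given size yields a connected family of $q$ bad cubes
containing the cube of the given pixel. There are at most $(2d)^{2q}$
such families, and each has at least $q/2^d$ cubes in one parity class.
The probability is at most $(2d)^{2q}\epsilon_d^{q/2^d}=e^{-q}$.
\end{proof}

The lemma shows in particular that the constants in
Proposition~\ref{p:rfim}\eqref{p:rfim2} can be chosen independently of
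$h$. Indeed, for each $h$ there is an $L$ with
$(2L+1)^2m_h(L)<\epsilon_2$. By continuity this $L$ also works near $h$,
and $L=0$ works for large $|h|$. So finitely many values of $L$ suffice.
By (P4) and (P1), the event defining $m_h(r)$ forces the component of $0$
in $\BB_L(\{0\})$ to have more than $r-L$ pixels, and the lemma applies.

The next lemma deals with the contours of the image. The idea that a
one-dimensional defect cannot transmit influence comes from \cite{MOS}.

\begin{lemma}
\label{l:decay}
Under {\rm(H1)} or {\rm(H2)}, $m(L)\le C\exp(-c\sqrt L)$.
\end{lemma}

\begin{proof}
Fix $i$ and $t$. By (P4), if $i\in\CC_{\Lambda_L(i)}(t)$, then almost
surely a path in this set joins $i$ to a pixel at distance $L$.

Assume (H1) and set $\pi=\PP(|\varepsilon(i)|\le2d\chi)$. By (P2), the
pixels of the path satisfy $|z-t|\le2d\chi$. These events are independent
and each has probability at most $\pi$. Counting simple paths gives
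$m(L)\le2d(2d-1)^{L-1}\pi^L$, which decays exponentially.

Assume (H2). By (P1), it suffices to take $L=4W^2$ with $W$ a large
integer. Let $\Gamma$ consist of the frame and of the pixels having a
neighbor with a different value of $\ox$. Then
$|\Gamma\cap\Lambda_{2L}(i)|\le CL$. Let $\gamma(j)$ be the
$\ell_\infty$ distance from $j$ to $\Gamma$. If $r<\gamma(j)$, then
$\Lambda_r(j)$ avoids the frame and $\ox$ is constant on it. Hence
\begin{equation}
\label{e:bulk}
\PP(j\in\CC_{\Lambda_r(j)}(t))\le Ce^{-cr}\qquad(0\le r<\gamma(j)).
\end{equation}

\smallskip\noindent\emph{Choice of rings.}
For $0\le q<W$, set
$A_q=\{j\in\Omega\mid4Wq\le|j-i|_\infty<4W(q+1)\}$. The central rings of
$A_q$ are the $2W$ sets $\{j\in\Omega\mid|j-i|_\infty=r\}$ with
$4Wq+W\le r<4Wq+3W$. Every pixel $j$ of a central ring satisfies
$\Lambda_W(j)\subset A_q$. Give $j$ the weight $(1+\gamma(j))^{-4}$ if
$\gamma(j)\le W$, and the weight $0$ otherwise. The total weight of
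$\Lambda_L(i)$ is at most
\[
|\Gamma\cap\Lambda_{2L}(i)|\sum_{j\in\ZZ^2}(1+|j|_\infty)^{-4}\le CW^2.
\]
Therefore at least half of the $A_q$ have a central ring of weight at
most a constant $C_1$. Fix such an annulus $A$ and such a ring $R$.

For a constant $\gamma_0\le W$, set
$S=\{j\in R\mid\gamma(j)\le\gamma_0\}$, so that
$|S|\le C_1(1+\gamma_0)^4$. Apply (P1) and \eqref{e:bulk} with
$r=\min\{\gamma(j)-1,W\}$. This gives
\[
\sum_{j\in R\setminus S}\PP(j\in\CC_A(t))
\le CC_1\sup_{r>\gamma_0}(1+r)^4e^{-cr}+CLe^{-cW}\le\frac12,
\]
provided that first $\gamma_0$ and then $W$ are chosen large enough.

\smallskip\noindent\emph{Removing the disagreements on $S$.}
Let $s^\pm$ be the ground states on $A$. There is a sign vector
$\omega\in\{-1,1\}^S$ such that
\[
E=\{z\mid\CC_A(t)\cap(R\setminus S)=\varnothing,\ s^+|_S=\omega\}
\]
has probability at least $2^{-|S|-1}$. Let $\phi$ equal $9\chi\omega$ on
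$S$ and $0$ elsewhere. Take $z\in E$ outside a null set, and let
$\tilde s^\pm$ be the ground states for $z+\phi$.

For $j\in S$, flipping the spin $j$ does not lower the energy of $s^+$,
so $\omega(j)(z(j)-t)\ge-4\chi$. Hence
$\omega(j)(z(j)+\phi(j)-t)>4\chi$, which forces $\tilde s^\pm=\omega$ on
$S$. On $A\setminus S$ the data are unchanged. There, $\tilde s^+$ has
the same boundary spins as $s^+$, and the boundary spins of $\tilde s^-$
are at least those of $s^-$. Uniqueness and
Proposition~\ref{p:level} give
$s^-\le\tilde s^-\le\tilde s^+=s^+$. Thus $\tilde s^-=\tilde s^+$ on all
of $R$. Applying the Cauchy-Schwarz inequality to the Gaussian likelihood
ratio, we obtain
\[
\PP(\CC_A(t)\cap R=\varnothing)\ge\PP(z\in E+\phi)
\ge\PP(z\in E)^2e^{-\|\phi\|^2/\sigma^2}\ge c_1,
\]
where $c_1>0$ does not depend on $W$.

These events are independent for distinct annuli. By (P1), each of them
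rules out the path from $i$, which must meet every ring. Hence
$m(L)\le(1-c_1)^{W/2}$.
\end{proof}

We now prove the proposition. By Lemma~\ref{l:decay}, fix a constant $L$
such that $b^dm(L)\le\epsilon_d/2$, where $b=2L+1$. Let
$I=[t,t+4\eta]$. An interval which meets $I$ either contains $t$ or has
its left endpoint in $I$. By (P3),
\[
\PP(j\in\BB_L(I))\le m(L)+4\eta b^{d/2}/\sigma.
\]
So Lemma~\ref{l:peierls} applies to all such $I$ when $\eta=c\chi$ with
$c$ small enough. For $q\in\ZZ$, set
$I_q=\ox(i)+[2q\eta,2q\eta+4\eta]$. Define $\ell(i)$ as $L$ plus the
largest cardinality, over $q$, of the component of $i$ in $\BB_L(I_q)$.

By (P2), on the event $|\varepsilon(i)|\le\sigma\sqrt m$ this component
is empty unless $|q|\le C\sqrt m$. A union bound gives
$\PP(\ell(i)\ge m)\le2e^{-m/2}+C\sqrt m\,e^{-cm}$, which proves the first
assertion. The values of $\wx$ on an $\eta$-plateau lie in some $I_q$,
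and the plateau is then contained in $\BB_L(I_q)$ by (P1). This proves
the second assertion.

Finally, suppose that $r\ge L$ and
$x^-_{\Lambda_r(i)}(i)<x^+_{\Lambda_r(i)}(i)$. Choose a rational $t$
between these values, and $q$ with $t\in I_q$. Almost surely (P4) holds
for all rational $t$, so a path in $\CC_{\Lambda_r(i)}(t)$ joins $i$ to
distance $r$. By (P1), its initial part up to distance $r-L$ lies in
$\BB_L(I_q)$. Hence $\ell(i)>r$, which proves the third assertion. \qed

\section{Proof of Theorem~\ref{t:lower}}
\label{a:lower}

We exhibit a long isolated plateau. Let $S=\{i_1,\dots,i_m\}$, with
$3\le m\le n$, consist of consecutive pixels along the first axis. Set
$w_0=0$ and $w_j=\sum_{q\le j}(z(i_q)+\chi o_S(i_q))$. Let $E_S$ be the
event that $z\ge10d\chi$ on the outer neighbors of $S$ and
\[
w_1,\dots,w_{m-1}\in[0.55\chi,0.6\chi],\qquad|w_m|\le0.05\chi.
\]
On $E_S$ we have $|z|\le2d\chi$ on $S$. The map $z|_S\mapsto w$ preserves
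volume, so $\PP(E_S)\ge e^{-Cm}$.

Run FBS on $E_S$. Since $|x_k-z|\le2d\chi$, the iterate $x_k$ increases
by at least $4d\chi$ along each edge leaving $S$. The dual variables of
these edges are therefore saturated for all $k\ge1$. Let $p_k(j)$ be the
dual variable of the edge from $i_j$ to $i_{j+1}$. Set
\[
p^*(j)=\frac jmw_m-w_j\in[-0.65\chi,-0.5\chi],\qquad
\delta_k(j)=p_k(j)-p^*(j)\qquad(1\le j<m),
\]
and $\delta_k(0)=\delta_k(m)=0$. For $k\ge1$,
\begin{equation}
\label{e:seg}
x_k(i_j)=\frac{w_m}m+\delta_k(j)-\delta_k(j-1).
\end{equation}
As long as the projection is inactive on these edges,
\[
\delta_{k+1}(j)=\delta_k(j)
+\frac1{4d}\big(\delta_k(j+1)-2\delta_k(j)+\delta_k(j-1)\big).
\]
We have $|z(i_{j+1})-z(i_j)|\le\chi+|w_{j+1}-2w_j+w_{j-1}|\le1.7\chi$.
Thus $|p_1(j)|\le0.425\chi$ and $\delta_1(j)\in[0.075\chi,1.075\chi]$.
The recursion takes convex combinations, so it keeps $\delta_k$ in
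$[0,1.075\chi]$, and the projection is never active. It follows that
$\delta_k\to0$. Since $x_k\to\wx$, we obtain $\wx=w_m/m$ on $S$.

The vector $(\sin(\pi j/m))_{0<j<m}$ is a positive eigenvector of the
symmetric recursion, with eigenvalue at least
$\cos^2(\pi/(2m))\ge e^{-3/m^2}$. Taking the inner product with it gives
$\max_j\delta_k(j)\ge0.075\chi e^{-3k/m^2}$. By \eqref{e:seg}, on $E_S$,
\begin{equation}
\label{e:slow}
(\forall k\ge1)\quad\max_S|x_k-\wx|\ge\frac\chi{14m}e^{-3k/m^2}.
\end{equation}

Next, let $x$ be the output of an algorithm of range at most $m-2$. Fix
its seed and all the data except $z(i_m)$. Then $x(i_1)$ is fixed, while
on $E_S$ the value $\wx(i_1)=w_m/m$ ranges over an interval of length
$0.1\chi/m$. The density of $z(i_m)$ is at least $c/\chi$ on the
corresponding range. Hence, conditionally on the seed,
\begin{equation}
\label{e:blind}
\PP\Big(E_S\text{ and }\Big|x(i_1)-\frac{w_m}m\Big|\ge\frac\chi{100m}\Big)
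\ge e^{-Cm}.
\end{equation}

The grid contains at least $N/(2m)$ disjoint segments. Summing over them
gives the two mean square bounds: use \eqref{e:slow} with
$m=\lceil k^{1/3}\rceil+2$, and \eqref{e:blind} with $m=r+2$.

For the uniform bounds, take $m=\lceil c\log N\rceil$, with $c$ so small
that $e^{-Cm}\ge N^{-1/2}$ for large $n$. Choose at least $N/(Cm)^d$
segments at mutual distance greater than $2m$. Their events $E_S$ are
independent, and so are the events in \eqref{e:blind} given the seed.
With probability tending to $1$, at least one event of each family
occurs. \qed

\end{document}
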